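# Impropriety under Mismatched Summary Statistics: A Short Proof through Translation along a Null Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian polygenic risk scores (PRS) are usually fitted by combining summary statistics from a genome-wide association study (GWAS) with a linkage disequilibrium (LD) matrix from another sample. Dun, Chatterjee, Jin and Nishimura showed that, under a heavy-tailed normal scale-mixture prior, the resulting posterior is almost surely improper unless the null space of the reference LD matrix lies within that of the training LD matrix. In this article, we give a short proof of their theorem under the same hypotheses. Translating one cube along a null direction shows that a finite normalizing constant would force the prior density to decay exponentially. This single inequality replaces the three lemmas and the matrix estimates of the original proof. We also show that the theorem persists under a random global scale and that its tail condition is sharp.

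## 1 Introduction

Polygenic risk scores (PRS) predict a trait from a weighted sum of genetic variants. Since individual-level data are hard to share, Bayesian methods often estimate the weights from the summary statistics of a genome-wide association study (GWAS) (Zhu & Stephens 2017, Ge et al. 2019). The correlation among variants, called linkage disequilibrium (LD), is then estimated from a separate reference panel.

This use of two data sources carries a risk. The reference LD matrix is often singular, and the summary statistics need not lie in its column space. Dun et al. (2024, Theorem 1) discovered that a heavy-tailed shrinkage prior then yields an improper posterior, although both conditional distributions used by the Gibbs sampler are proper. Their proof, the only earlier one we know of, integrates out the regression coefficients. This leaves an integral over local scales that are coupled through a determinant and a matrix inverse, and most of their work goes into undoing that coupling.

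In this article, we integrate out the local scales instead, so that the prior remains a product of one-dimensional densities. Our first and main contribution is the resulting proof of both halves of the theorem, which needs no auxiliary lemma. Second, we use the same argument to allow a prior on the global scale and to show that the heavy-tail condition is sharp.

Several ingredients come from earlier work. The form of the joint density, the choice of a null vector not orthogonal to the summary statistics, and the orthogonality in the matched case are all in Dun et al. (2024, Sections S1 and S2). Zou et al. (2022) use the same likelihood function with singular LD matrices in fine-mapping. Bounding a posterior integral from below near a direction in which the likelihood fails to decay is a familiar device in binary regression under separation (Ghosh et al. 2018, Karakuş & Eyüpoğlu 2026). Our observation is that, because a normal scale-mixture density decreases away from zero, this device handles every heavy-tailed such prior at once.

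## 2 Nominal Posterior Based on Summary Statistics and a Reference LD Matrix

In this section, we recall the model and theorem of Dun et al. (2024) and explain where the simplification comes from.

### 2.1 Approximate Likelihood and Shrinkage Prior

Let $X$ be the $N\times P$ training genotype matrix and $y\in\mathbb R^N$ the phenotype vector. The summary statistics and the training LD matrix are

$$\beta_{\rm sum}=X^Ty/N,\qquad D_{\rm train}=X^TX/N.$$

The reference LD matrix $D_{\rm ref}$ is a symmetric positive semi-definite $P\times P$ matrix. We regard $X$ and $D_{\rm ref}$ as fixed. The working model $\beta_{\rm sum}\mid\beta\sim\mathcal N(D_{\rm ref}\beta,\,D_{\rm ref}/N)$, applied formally whether or not $D_{\rm ref}$ is invertible, contributes the factor

$$L(\beta)=\exp\Big(N\beta_{\rm sum}^T\beta-\frac N2\,\beta^TD_{\rm ref}\,\beta\Big).\tag{1}$$

Under the prior, the pairs $(\beta_j,\lambda_j)$ are independent, with $\beta_j\mid\lambda_j\sim\mathcal N(0,\tau^2\lambda_j^2)$. The global scale $\tau>0$ is fixed, and the local scales $\lambda_j$ share a probability density $\pi$ on $(0,\infty)$. Writing $\varphi(\cdot\mid 0,\sigma^2)$ for the $\mathcal N(0,\sigma^2)$ density, each $\beta_j$ has marginal prior density

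$$f(x)=\int_0^\infty\varphi(x\mid 0,\tau^2\lambda^2)\,\pi(\lambda)\,d\lambda .\tag{2}$$

Like each normal density in the mixture, $f$ is even and non-increasing in $|x|$. It may be infinite at zero, but is finite and positive elsewhere.

### 2.2 Impropriety Caused by Mismatch between Training and Reference Data

The usual Gibbs sampler alternates between two distributions. The first, $p(\beta\mid\lambda)$, is $\mathcal N(N\Phi^{-1}\beta_{\rm sum},\Phi^{-1})$, where $\Phi=ND_{\rm ref}+\tau^{-2}\operatorname{diag}(\lambda_j^{-2})$. The second, $p(\lambda\mid\beta)$, is the conditional distribution under the prior. These are the two conditionals of

$$q(\beta,\lambda)=L(\beta)\prod_{j=1}^P\varphi(\beta_j\mid0,\tau^2\lambda_j^2)\,\pi(\lambda_j).\tag{3}$$

Dun et al. define the *joint nominal posterior*, up to a constant, as the ratio $p(\beta\mid\lambda)\,p(\lambda\mid\hat\beta)/p(\hat\beta\mid\lambda)$ for a fixed $\hat\beta$. This is proportional to $q$, because

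$$\frac{p(\beta\mid\lambda)}{p(\hat\beta\mid\lambda)}=\frac{q(\beta,\lambda)}{q(\hat\beta,\lambda)}\qquad\text{and}\qquad p(\lambda\mid\hat\beta)\propto q(\hat\beta,\lambda).$$

The joint nominal posterior is therefore proper exactly when $q$ has a finite integral. Parametrizing by $\lambda_j^2$ in place of $\lambda_j$ does not change that integral.

**Theorem 1** (Dun et al. 2024). *Suppose that the prior (2) is heavy-tailed and that Assumption S1 holds. Then, for almost every realization of $\beta_{\rm sum}$, the joint nominal posterior is*

*(a) improper if $\operatorname{null}(D_{\rm ref})\not\subseteq\operatorname{null}(D_{\rm train})$;*

*(b) proper if $\operatorname{null}(D_{\rm ref})\subseteq\operatorname{null}(D_{\rm train})$, and in particular if $D_{\rm ref}=D_{\rm train}$.*

The assumption says only that $y$ has a density. Section S1 below states it, defines heavy tails, and gives the complete proof.

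### 2.3 Comparison with the Original Proof

After integrating $\beta$ out of (3), Dun et al. bound $\det\Phi$ by Weyl's inequality. They then bound $\Phi^{-1}$ in terms of $\min_j\lambda_j^2$ and diagonalize $D_{\rm ref}$. Three lemmas carry the heavy tail from $\beta_j$ to $\lambda_j^2$, from there to a reweighted law that absorbs the determinant, and finally to the minimum of $P$ draws from that law.

Our proof uses none of these steps. It rests on two facts: $L$ grows exactly exponentially along a suitable null vector of $D_{\rm ref}$, and $f$ is non-increasing in $|x|$. The tail hypothesis is used once, directly from its definition.

## 3 Discussion

The proof identifies the source of the impropriety. Along a null direction of the reference LD matrix, the quadratic term of (1) stays constant while the linear term grows, and only an exponentially decaying prior density can compensate. The projection of $\beta_{\rm sum}$ onto $\operatorname{col}(D_{\rm ref})$ proposed by Dun et al. removes this growth. It makes $L$ bounded, and so gives a proper posterior under every proper prior.

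The scale-mixture form enters only through the shape of $f$. The same argument therefore applies to independent coefficients with any common heavy-tailed density that is symmetric and unimodal about zero. Section S2 gives the extensions announced in the introduction.

# Supplementary Material

## S1 Proof of Theorem 1

The assumption and definition are those of Dun et al. (2024).

**Assumption S1.** Given $X$, the vector $y$ has a Lebesgue density on $\mathbb R^N$.

**Definition S1.** A probability density $f$ on $\mathbb R$ is *heavy-tailed* if $M(s):=\int e^{sx}f(x)\,dx=\infty$ for every $s>0$.

Dun et al. also phrase the condition through the distribution function $F$, requiring $e^{sx}\{1-F(x)\}\to\infty$ as $x\to\infty$ for every $s>0$. That form implies Definition S1, since $e^{sx}\{1-F(x)\}\le M(s)$. Our proof thus covers both.

**Proof of Theorem 1.** By Tonelli's theorem, the integral of (3) is

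$$Z=\int_{\mathbb R^P}L(\beta)\prod_{j=1}^Pf(\beta_j)\,d\beta\;\in(0,\infty].$$

*(a)* Fix $v$ with $D_{\rm ref}v=0$ and $D_{\rm train}v\ne0$. Then $Xv\neq0$, so by Assumption S1 the number

$$c=N\beta_{\rm sum}^Tv=y^TXv$$

is almost surely non-zero. For such a realization, multiply $v$ by a non-zero scalar so that $c>0$ and $\max_j|v_j|\le1$. Since $D_{\rm ref}v=0$, Equation (1) gives $L(u+tv)=e^{ct}L(u)$ for all $u$ and $t$.

For any $t\ge0$, substitute $\beta=u+tv$ and keep only the cube $u\in[-1,1]^P$. On this cube $|u_j+tv_j|\le t+1$, so $f(u_j+tv_j)\ge f(t+1)$. Hence

$$Z=e^{ct}\int_{\mathbb R^P}L(u)\prod_{j=1}^Pf(u_j+tv_j)\,du\;\ge\;e^{ct}f(t+1)^P\int_{[-1,1]^P}L(u)\,du.\tag{S1}$$

The last integral is positive and does not depend on $t$. If $Z$ were finite, (S1) would give a constant $C<\infty$ such that

$$f(t+1)\le Ce^{-ct/P}\qquad\text{for all }t\ge0.$$

For $0<s<c/P$, splitting the integral $M(s)$ at $x=1$ would then yield

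$$M(s)\le e^s+Ce^s\int_0^\infty e^{(s-c/P)t}\,dt<\infty,$$

which contradicts the heavy tail of $f$. Thus $Z=\infty$.

*(b)* Every $v\in\operatorname{null}(D_{\rm ref})$ now satisfies $\|Xv\|^2=Nv^TD_{\rm train}v=0$, and hence $\beta_{\rm sum}^Tv=0$. Since $D_{\rm ref}$ is symmetric, it follows that $\beta_{\rm sum}=D_{\rm ref}w$ for some $w$. Expanding $(\beta-w)^TD_{\rm ref}(\beta-w)\ge0$ gives

$$L(\beta)\le\exp\big(Nw^TD_{\rm ref}w/2\big)\qquad\text{for all }\beta.\tag{S2}$$

The prior integrates to one, so $Z<\infty$. ∎

The final step of part (a) is the standard fact that a heavy-tailed density has no exponentially decaying upper bound; see Foss et al. (2013, Chapter 2).

## S2 Additional Results on the Global Scale and the Tail Condition

The results in this section are not needed for Theorem 1. The first removes the restriction to a fixed $\tau$.

**Corollary S1.** *Give $\tau$ any proper prior on $(0,\infty)$, independent of the local scales, and take the joint nominal posterior to be $L(\beta)$ times the prior of $(\beta,\lambda,\tau)$. Then Theorem 1 still holds.*

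**Proof.** Changing $\tau$ only rescales $f$, which preserves Definition S1. In case (a), the exceptional event $\{y^TXv=0\}$ does not involve $\tau$. Outside it, $Z=\infty$ for every $\tau$. In case (b), the bound (S2) does not involve $\tau$. Integrating $Z$ against the prior of $\tau$ proves both claims. ∎

The second result treats $\beta_{\rm sum}$ as an arbitrary vector and shows that the tail condition is sharp.

**Corollary S2.** *Let $D_{\rm ref}$ be singular and $\tau$ fixed. The joint nominal posterior is improper for every $\beta_{\rm sum}\notin\operatorname{col}(D_{\rm ref})$ if and only if the prior (2) is heavy-tailed.*

**Proof.** Write $\beta_{\rm sum}=D_{\rm ref}w+r$ with $r\in\operatorname{null}(D_{\rm ref})$, so that $\beta_{\rm sum}\notin\operatorname{col}(D_{\rm ref})$ means $r\ne0$. If $f$ is heavy-tailed and $r\neq 0$, the argument for (S1) and its conclusion apply with $v=r/\max_j|r_j|$, because $\beta_{\rm sum}^Tr=\|r\|^2>0$.

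Conversely, suppose that $M(s)<\infty$ for some $s>0$. Since $f$ is even, $M(a)=\int\cosh(ax)f(x)\,dx\le M(s)$ whenever $|a|\le s$. The expansion behind (S2) gives

$$L(\beta)\le\exp\big(Nw^TD_{\rm ref}w/2+Nr^T\beta\big),$$

and therefore

$$Z\le\exp\big(Nw^TD_{\rm ref}w/2\big)\prod_{j=1}^PM(Nr_j).$$

This is finite whenever $N\max_j|r_j|\le s$. As $D_{\rm ref}$ is singular, some non-zero null vector $r$ meets this condition. ∎
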